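\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}

\title{The expected error of the randomized SVD is convex in the sketch size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive diagonal estimators enlarge a random projection subspace until the predicted cost stops falling. This presumes that further columns bring diminishing returns. In this paper, we prove that for every real or complex matrix the expected squared Frobenius error of the Gaussian randomized SVD is a convex function of the sketch size. The same holds for the $p$-th power of every Schatten $p$-norm. We deduce this from an inequality for random compressions: if $\bs M_j$ is the compression of a real symmetric or complex Hermitian matrix to a uniformly random subspace of dimension $j$, then $\E\tr f(\bs M_j)$ is convex in $j$ for every convex $f$. As a consequence, for a cost that is linear in the squared Frobenius error, looking one step ahead is at least as good as knowing the best fixed subspace size. Finally, exact examples show that convexity fails for the off-diagonal norm, for the spectral norm, and for quaternionic compressions.
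\end{abstract}

\section{Introduction}\label{sec:intro}

For a matrix $\bs A\in\K^{N\times n}$, where $\K=\R$ or $\C$, the error of the randomized SVD (RSVD) with sketch size $k$ is
\begin{equation}\label{eq:residual}
\bs B_k=(\bs I-\bs Q_k\bs Q_k^*)\bs A,\qquad \bs Q_k=\mathrm{orth}(\bs A\bs\Omega_k),\qquad \bs\Omega_k=[\bs\omega_1,\ldots,\bs\omega_k],
\end{equation}
where $\bs\omega_1,\bs\omega_2,\ldots$ are independent standard Gaussian vectors in $\K^n$ and $\bs B_0=\bs A$.

Besides its use in low-rank approximation \cite{HMT}, this projection is the usual way of reducing variance in trace estimation \cite{Hutch,PCK} and diagonal estimation \cite{BN,ETW,HLZ}. The low-rank part is treated exactly, at the price of $2k$ matrix-vector multiplications. A Monte Carlo estimator, such as that of Bekas et al.\ \cite{BKS}, is then applied to the remainder. The size $k$ has to balance these two costs.

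Han, Li and Zhu \cite{HLZ} choose $k$ by adding one column at a time and stopping after two consecutive increases of the predicted cost. They plot the cost for exact eigenvectors and state, without proof, that the random basis follows the same trend. The rule comes from Persson et al.\ \cite[Section~2.1.2]{PCK}, who use it with a two-sided projection. They note that a local minimum is global for exact singular vectors, and that this is not guaranteed for a random basis. Indeed, the reduction $\|\bs B_{k}\|_F^2-\|\bs B_{k+1}\|_F^2$ is not monotone along a single run. We therefore ask whether it is monotone on average:
\begin{quote}
\emph{Is $k\mapsto\E\|\bs B_k\|_F^2$ convex for every matrix $\bs A$?}
\end{quote}
If it were not, the expected error could stall and then drop, and even a noiseless search for a local minimum could stop too early.

The size of $\E\|\bs B_k\|_F^2$ is well understood. Halko et al.\ \cite{HMT} bounded it by the tail of the spectrum, and Epperly and Webber \cite{EW} recently gave a sharp analysis. Derezi\'nski et al.\ \cite{DLLM} obtained an approximate formula for matrices of large stable rank. These results do not determine the sign of a second difference. For volume sampling of columns, a different scheme that we do not treat, convexity in $k$ was conjectured by Derezi\'nski, Khanna and Mahoney \cite{DKM}.

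The closest result we know is deterministic. Audenaert et al.\ \cite{AHP} and Friedland and Gaubert \cite{FG} proved that $I\mapsto\tr f(\bs M[I])$ is supermodular on the principal submatrices of a Hermitian matrix $\bs M$, provided that $f'$ is operator monotone. By averaging, this gives convexity in the dimension for random compressions. It covers functions such as $-\log x$, $x\log x$ and $x^2$. Our question corresponds to $f(x)=1/x$, for which supermodularity is false.

\emph{Contributions.} We prove that convexity in the dimension holds for \emph{every} convex $f$ (Theorem~\ref{thm:main}), and this class of functions cannot be enlarged. It follows that $\E\|\bs B_k\|_{S_p}^p$ is convex in $k$ for every $\bs A$ and every $0<p<\infty$, where $\|\bs B\|_{S_p}^p=\sum_i\sigma_i(\bs B)^p$. More strongly, the conditional expected gain from the next column is a supermartingale (Theorem~\ref{thm:rsvd}). The results are exact in every dimension and need no assumption on the spectrum. We use them to justify a one-step look-ahead choice of $k$ for the Frobenius cost (Theorem~\ref{thm:stop}). For the off-diagonal norm, on which \cite{HLZ} is based, we show that a local minimum can be arbitrarily poor.

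\emph{Organization.} Section~\ref{sec:convex} proves the convexity theorems. Section~\ref{sec:adaptive} applies them to the selection of $k$. Section~\ref{sec:examples} gives examples that mark the limits of the results, and Section~\ref{sec:conclusions} concludes.

\section{Convexity of the projection error}\label{sec:convex}

In this section, we express the error through a random compression and then prove the inequality for compressions.

For a Hermitian $\bs M\in\K^{n\times n}$, let $\bs M_j=\bs Z_j^*\bs M\bs Z_j$, where $\bs Z_j$ consists of the first $j$ columns of a Haar orthogonal ($\K=\R$) or Haar unitary ($\K=\C$) matrix. Put
\[
\varphi_j=\E\tr f(\bs M_j),\qquad \varphi_0=0 .
\]
Throughout, $f$ is continuous on an interval containing the spectrum of $\bs M$.

\subsection{Preliminary Analysis}

We first record a standard Schur complement form of the error.

\begin{lemma}\label{lem:reduction}
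Let $\bs A$ have rank $r\ge1$ and let $\bs\Sigma\in\R^{r\times r}$ be the diagonal matrix of its nonzero singular values. Take $\bs M=\bs\Sigma^{-2}$ and $f(x)=x^{-p/2}$. Then $\E\|\bs B_k\|_{S_p}^p=\varphi_{r-k}$ for $0\le k\le r$, and $\bs B_k=\bs 0$ almost surely for $k\ge r$.
\end{lemma}

\begin{proof}
By the compact SVD and the invariance of the Gaussian law, we may assume that $\bs A=\bs\Sigma$. The case $k\ge r$ is clear. For $k<r$, let $\bs Z$ be an orthonormal basis of $\range(\bs\Omega_k)^\perp$, which is a uniformly random subspace of dimension $r-k$. The orthogonal complement of $\range(\bs\Sigma\bs\Omega_k)$ is $\range(\bs\Sigma^{-1}\bs Z)$. Hence
\[
\bs B_k^*\bs B_k=\bs\Sigma(\bs I-\bs Q_k\bs Q_k^*)\bs\Sigma=\bs Z(\bs Z^*\bs\Sigma^{-2}\bs Z)^{-1}\bs Z^*,
\]
and so $\|\bs B_k\|_{S_p}^p=\tr f(\bs Z^*\bs M\bs Z)$.
\end{proof}

One might hope to prove convexity by exchanging two consecutive test vectors. To see that this fails, take
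\[
\bs A=\begin{bmatrix}1&1&0\\0&1&3\end{bmatrix}
\]
and the test vectors $\bs e_1,\bs e_2$. The squared Frobenius errors for $k=0,1,2$ are $12,10,0$ in one order and $12,5,0$ in the other. Their average $12,7.5,0$ is strictly concave. A proof must therefore use more of the Gaussian law than exchangeability.

\subsection{Theoretical Analysis}

Until Theorem~\ref{thm:main}, let $\bs M=\diag(\lambda_1,\ldots,\lambda_n)$ with $\lambda_1>\cdots>\lambda_n$. We study the last second difference
\[
\Delta(f)=\varphi_n-2\varphi_{n-1}+\varphi_{n-2}.
\]
The argument has three steps. A maximum principle gives an inequality for compressions to a hyperplane. This inequality shows that a certain interpolating function $\Lambda_f$ is nondecreasing. Finally, $\Delta(f)$ is written in terms of increments of $\Lambda_f$ with positive weights.

\medskip
\noindent\textbf{An inequality for compressions to a hyperplane}

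Let $\bs X$ have full column rank and let $\bs Z$ be an orthonormal basis of $\range(\bs X)^\perp$. Jacobi's identity for complementary minors gives
\begin{equation}\label{eq:jacobi}
\det(z\bs I-\bs Z^*\bs M\bs Z)=\det(z\bs I-\bs M)\,\frac{\det\bigl(\bs X^*(z\bs I-\bs M)^{-1}\bs X\bigr)}{\det(\bs X^*\bs X)} .
\end{equation}
Suppose that $\bs X$ is a single column $\bs x$. Put $w_i=|x_i|^2$ and $|\w|=\sum_iw_i$. Then the polynomial in Eq.~\eqref{eq:jacobi} is
\begin{equation}\label{eq:q}
q_{\w}(z)=\frac1{|\w|}\sum_{i=1}^nw_i\prod_{l\ne i}(z-\lambda_l).
\end{equation}
Denote its roots by $\mu_1(\w)\ge\cdots\ge\mu_{n-1}(\w)$, and define
\[
h_f(\w)=\sum_{j=1}^{n-1}f(\mu_j(\w)),\qquad \w\in[0,\infty)^n\setminus\{\bs 0\}.
\]
Each $\mu_j$ is continuous and homogeneous of degree zero, and it lies in $[\lambda_{j+1},\lambda_j]$ by Cauchy interlacing. On the open orthant $(0,\infty)^n$, the $\mu_j$ are the simple zeros of $\sum_iw_i/(z-\lambda_i)$, so they are smooth. (They are the classical elliptic coordinates on the sphere.) We write $\partial_i=\partial/\partial w_i$.

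\begin{lemma}\label{lem:harmonic}
On $(0,\infty)^n$, each root $\mu=\mu_j$ satisfies
\begin{equation}\label{eq:harmonic}
\sum_iw_i\,\partial_i\mu=0,\qquad \sum_iw_i\,\partial_i^2\mu=0 .
\end{equation}
Moreover, every partial derivative of $\mu$, evaluated at $\w+y\bs e_i$, grows at most polynomially in $y\ge0$, locally uniformly in $\w\in(0,\infty)^n$.
\end{lemma}

\begin{proof}
Put $\gamma_i=1/(\mu-\lambda_i)$ and $s_d=\sum_iw_i\gamma_i^d$. Differentiating the equation $s_1=0$ once and twice gives
\[
\partial_i\mu=\frac{\gamma_i}{s_2},\qquad \partial_i^2\mu=\frac{2s_3\gamma_i^2}{s_2^3}-\frac{2\gamma_i^3}{s_2^2}.
\]
Multiplying by $w_i$ and summing proves Eq.~\eqref{eq:harmonic}.

By induction, every derivative of $\mu$ is a polynomial in the $w_l$, the $\gamma_l$ and $1/s_2$. We have $s_2\ge|\w|/(\lambda_1-\lambda_n)^2$. Let $\delta$ be the smallest gap between the $\lambda_l$. At most one $|\gamma_l|$ exceeds $2/\delta$, so $s_1=0$ implies $|\gamma_l|\le2|\w|/(\delta w_l)$ for all $l$. The growth bound follows.
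\end{proof}

The next lemma is the central step. It says that $h_f$ increases on average when an index is drawn with probability proportional to its weight and that weight receives an exponential increment.

\begin{lemma}\label{lem:jump}
Let $f$ be convex and let $\xi$ be a standard exponential random variable. For every $t>0$ and every $\w\in[0,\infty)^n\setminus\{\bs0\}$,
\begin{equation}\label{eq:jump}
\sum_{i=1}^nw_i\bigl(\E\,h_f(\w+t\xi\bs e_i)-h_f(\w)\bigr)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we may take $t=1$. We use induction on $n$. For $n=1$ we have $h_f=0$. Let $n\ge2$.

\emph{The boundary.} Suppose that $w_l=0$ for some $l$. Every point that appears in Eq.~\eqref{eq:jump} with a nonzero coefficient then has $l$-th coordinate zero. At such points, the polynomial \eqref{eq:q} is $z-\lambda_l$ times the corresponding polynomial for the other $n-1$ eigenvalues. The constant $f(\lambda_l)$ cancels. Thus the induction hypothesis gives Eq.~\eqref{eq:jump} on the boundary of the orthant, for every convex $f$.

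\emph{A differential equation.} Let $h$ be one of the functions
\begin{equation}\label{eq:sums}
\mu_1+\cdots+\mu_k\quad(1\le k\le n-1),\qquad -(\mu_1+\cdots+\mu_{n-1}).
\end{equation}
Up to an additive constant, $h=h_f$ with $f(x)=\max\{x-\lambda_{k+1},0\}$ or $f(x)=-x$, respectively. Define
\[
v_i(\w)=\int_0^\infty \mathrm e^{-y}h(\w+y\bs e_i)\,\mathrm dy,\qquad u_i=v_i-h,\qquad H=\sum_iw_iu_i .
\]
Since $h$ is bounded and continuous, $H=O(|\w|)$, and $H$ is continuous on $[0,\infty)^n$ once we set $H(\bs0)=0$. By the previous paragraph, $H\ge0$ on the boundary.

In the interior, consider the operator $\mathcal L=\sum_lw_l(\partial_l^2-\partial_l)$. By Lemma~\ref{lem:harmonic}, $\mathcal Lh=0$, and we may differentiate under the integral and integrate by parts. One integration by parts gives $\partial_iv_i=u_i$. The equation $(\mathcal Lh)(\w+y\bs e_i)=0$ gives
\begin{align*}
\mathcal Lv_i(\w)&=-\int_0^\infty y\,\mathrm e^{-y}(\partial_i^2h-\partial_ih)(\w+y\bs e_i)\,\mathrm dy\\
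&=-\int_0^\infty y\,\frac{\mathrm d}{\mathrm dy}\Bigl[\mathrm e^{-y}\partial_ih(\w+y\bs e_i)\Bigr]\mathrm dy=\partial_iv_i(\w).
\end{align*}
Hence $\mathcal Lu_i=u_i$ and $\partial_iu_i=u_i-\partial_ih$. By the product rule,
\[
\mathcal L(w_iu_i)=w_i(\mathcal Lu_i+2\partial_iu_i-u_i)=2w_iu_i-2w_i\partial_ih .
\]
Summing over $i$ and using $\sum_iw_i\partial_ih=0$, we obtain
\begin{equation}\label{eq:pde}
\mathcal LH=2H .
\end{equation}

\emph{The maximum principle.} The function $V=1+|\w|^2$ satisfies
\[
(\mathcal L-2)V=2|\w|-4|\w|^2-2<0 .
\]
For $\eta>0$, the function $H_\eta=H+\eta V$ is positive on the boundary and tends to $+\infty$ as $|\w|\to\infty$. If it took a negative value, it would attain a negative minimum in the interior. At that point $\partial_lH_\eta=0$ and $\partial_l^2H_\eta\ge0$ for all $l$, so $(\mathcal L-2)H_\eta>0$. But Eq.~\eqref{eq:pde} gives $(\mathcal L-2)H_\eta=\eta(\mathcal L-2)V<0$. Therefore $H_\eta\ge0$, and letting $\eta\to0$ gives $H\ge0$.

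\emph{General $f$.} Put $\bar\mu_j=\sum_i(w_i/|\w|)\,\E\,\mu_j(\w+\xi\bs e_i)$, so that $\bar\mu_1\ge\cdots\ge\bar\mu_{n-1}$. The inequalities $H\ge0$ for the functions \eqref{eq:sums} say exactly that $(\bar\mu_j)$ majorizes $(\mu_j(\w))$. By Jensen's inequality and then Karamata's inequality \cite{MOA},
\[
\sum_i\frac{w_i}{|\w|}\,\E\,h_f(\w+\xi\bs e_i)\ge\sum_jf(\bar\mu_j)\ge\sum_jf(\mu_j(\w)).
\]
This completes the induction.
\end{proof}

\medskip
\noindent\textbf{From hyperplanes to second differences}

Let $n\ge2$ and let $\bs x,\bs x'\in\K^n$ be independent standard Gaussian vectors. Put $w_i=|x_i|^2$ and $w_i'=|x_i'|^2$. For $0\le\rho\le1$, define
\begin{equation}\label{eq:Lambda}
a=\frac{1+\rho}2,\qquad b=\frac{1-\rho}2,\qquad \bs W=a\w+b\w',\qquad \Lambda_f(\rho)=\E\,h_f(\bs W).
\end{equation}
The function $\Lambda_f$ is continuous, and $\Lambda_f(1)=\varphi_{n-1}$.

If $f$ is a polynomial, then $h_f$ is a symmetric polynomial in the roots of \eqref{eq:q}, and hence a polynomial in $\w/|\w|$. In particular, its derivatives of order $d$ are $O(|\w|^{-d})$.

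\begin{lemma}\label{lem:monotone}
If $f$ is a polynomial that is convex on $[\lambda_n,\lambda_1]$, then $\Lambda_f$ is nondecreasing on $[0,1]$.
\end{lemma}

\begin{proof}
By homogeneity, we may rescale the $w_i,w_i'$ to be gamma variables with unit scale and shape $\theta$, where $\theta=1/2$ for $\K=\R$ and $\theta=1$ for $\K=\C$. Let $0<\rho<1$. The derivative bound above makes $(w_i-w_i')\partial_ih_f(\bs W)$ bounded, locally uniformly in $\rho$. Therefore
\begin{equation}\label{eq:derivative}
\Lambda_f'(\rho)=\frac12\sum_i\E\bigl[(w_i-w_i')\,\partial_ih_f(\bs W)\bigr].
\end{equation}
Fix $i$ and condition on all other coordinates. Let $\phi$ denote $h_f$ as a function of its $i$-th argument. Then $\phi$ and each of its derivatives are bounded on $[0,\infty)$. On such functions, define $T_a\psi(x)=\E\,\psi(x+a\xi)$. These operators commute with one another and with $\partial=\mathrm d/\mathrm dx$, and $T_a(1-a\partial)$ is the identity. With $t=2ab$, it follows that
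\[
T_a-T_b=\rho\,T_aT_b\,\partial,\qquad aT_a+bT_b=T_aT_b(1-t\partial).
\]
Size-biasing a gamma variable adds an independent standard exponential variable to it. Thus
\[
\E[w_i\psi(W_i)]=\theta\,\E[T_a\psi(W_i)],\qquad \E[w_i'\psi(W_i)]=\theta\,\E[T_b\psi(W_i)].
\]
Applying this first with $\psi=\phi'$ and then with $\psi=T_t\phi''$, we get
\[
\E[(w_i-w_i')\phi'(W_i)]=\theta\rho\,\E[T_aT_b\phi''(W_i)]=\rho\,\E[W_i\,T_t\phi''(W_i)].
\]
Now $t^2T_t\phi''=T_t\phi-\phi-t\phi'$. We remove the conditioning, substitute in Eq.~\eqref{eq:derivative}, and use $\sum_iW_i\partial_ih_f(\bs W)=0$. The result is
\[
\Lambda_f'(\rho)=\frac{\rho}{2t^2}\,\E\sum_iW_i\bigl(h_f(\bs W+t\xi\bs e_i)-h_f(\bs W)\bigr),
\]
which is nonnegative by Lemma~\ref{lem:jump}.
\end{proof}

Although $\Lambda_f$ involves only compressions of codimension one, it also determines the average in codimension two.

\begin{lemma}\label{lem:representation}
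For every polynomial $f$ we have $\Delta(f)=\mathcal I[\Lambda_f]$, where
\begin{equation}\label{eq:functional}
\mathcal I[\Lambda]=
\begin{cases}
\displaystyle 2\int_0^1\frac{\Lambda(1)-\Lambda(\sqrt{1-s^2})}{s^2}\,\mathrm ds, & \K=\R,\\[3mm]
\displaystyle 2\lim_{\rho\uparrow1}\frac{\Lambda(1)-\Lambda(\rho)}{1-\rho}, & \K=\C .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The functional $\mathcal I$ is linear and vanishes on constants. It satisfies $|\mathcal I[\Lambda]|\le2\max|\Lambda'|$ for $\Lambda\in C^1[0,1]$. Let $\bs O\in\K^{2\times2}$ be Haar orthogonal or unitary.

\emph{A $2\times2$ identity.} For a positive definite $\bs S\in\K^{2\times2}$, put
\[
\ell_{\bs S}(\rho)=\E\log\bigl(a[\bs O^*\bs S\bs O]_{1,1}+b[\bs O^*\bs S\bs O]_{2,2}\bigr).
\]
We claim that
\begin{equation}\label{eq:twobytwo}
\log\det\bs S-2\ell_{\bs S}(1)=\mathcal I[\ell_{\bs S}].
\end{equation}
Both sides are invariant under scaling of $\bs S$. We may thus assume that its eigenvalues are $1\pm c$ with $0\le c<1$. Then $\ell_{\bs S}(\rho)=\E\log(1+\rho cY)$, where $Y$ is uniform on $[-1,1]$ if $\K=\C$ and is the cosine of a uniform angle if $\K=\R$.

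In the complex case, $2\rho\,\ell_{\bs S}(\rho)=\int_{-\rho}^{\rho}\log(1+cy)\,\mathrm dy$. Differentiation at $\rho=1$ gives Eq.~\eqref{eq:twobytwo}.

In the real case, $\ell_{\bs S}(\rho)=\log\bigl((1+\sqrt{1-\rho^2c^2})/2\bigr)$. Put $R(s)=\sqrt{1-c^2+c^2s^2}$ and $R_0=R(0)$, so that $\det\bs S=R_0^2$ and $R(1)=1$. Direct differentiation shows that
\[
\frac{\mathrm d}{\mathrm ds}\log\frac{R+s}{1+s}=\frac{c^2}{R(1+R)}=\frac1s\,\frac{\mathrm d}{\mathrm ds}\log(1+R).
\]
Integrating by parts,
\begin{align*}
\mathcal I[\ell_{\bs S}]=-2\int_0^1\frac1{s^2}\log\frac{1+R}{1+R_0}\,\mathrm ds
&=2\left[\frac1s\log\frac{1+R}{1+R_0}-\log\frac{R+s}{1+s}\right]_{0}^{1}\\
&=2\log\frac2{1+R_0}+2\log R_0 ,
\end{align*}
which is again Eq.~\eqref{eq:twobytwo}.

\emph{A fixed plane.} Fix $\bs X\in\K^{n\times2}$ of rank two, and let $\bs Z$ be an orthonormal basis of $\range(\bs X)^\perp$. Define $\Lambda_f^{\bs X}$ as in Eq.~\eqref{eq:Lambda}, but with $[\bs x,\bs x']=\bs X\bs O$ and with the expectation taken over $\bs O$ only. We claim that
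\begin{equation}\label{eq:plane}
\tr f(\bs M)-2\Lambda_f^{\bs X}(1)+\tr f(\bs Z^*\bs M\bs Z)=\mathcal I[\Lambda_f^{\bs X}].
\end{equation}
For small real $\zeta$, let $f_\zeta(x)=\log(1-\zeta x)$ and let $\bs S_\zeta=\bs X^*(\bs I-\zeta\bs M)^{-1}\bs X$, which is positive definite. By Eqs.~\eqref{eq:jacobi} and \eqref{eq:q},
\begin{align*}
\tr f_\zeta(\bs Z^*\bs M\bs Z)&=\tr f_\zeta(\bs M)+\log\det\bs S_\zeta-\log\det\bs S_0,\\
\Lambda^{\bs X}_{f_\zeta}(\rho)&=\tr f_\zeta(\bs M)+\ell_{\bs S_\zeta}(\rho)-\ell_{\bs S_0}(\rho).
\end{align*}
So Eq.~\eqref{eq:twobytwo} proves Eq.~\eqref{eq:plane} for $f_\zeta$. The last expression is jointly smooth in $\zeta$ near $0$ and $\rho\in[0,1]$, so derivatives in $\zeta$ commute with $\mathcal I$. Differentiating $d\ge1$ times at $\zeta=0$ proves Eq.~\eqref{eq:plane} for $f(x)=x^d$. For constant $f$, both sides vanish.

\emph{Averaging.} Now let $\bs X$ be standard Gaussian, so that $\bs X\bs O$ is standard Gaussian too. The left side of Eq.~\eqref{eq:plane} has mean $\Delta(f)$, and $\E\Lambda_f^{\bs X}=\Lambda_f$. It remains to exchange $\E$ and $\mathcal I$. Since $h_f$ is a Lipschitz function of the normalized weights, there is a constant $L$ such that, for $0<\alpha\le1$,
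\[
|h_f(\bs W)-h_f(\w)|\le L\,\frac{b|\w'|}{a|\w|+b|\w'|}\le L\left((1-\rho)\frac{|\w'|}{|\w|}\right)^{\alpha}.
\]
The variable $|\w|$ is gamma with shape $n\theta\ge2\theta$, so $\E(|\w'|/|\w|)^\alpha<\infty$ for $\alpha<2\theta$. For $\K=\C$, take $\alpha=1$ and use dominated convergence. For $\K=\R$, take $\alpha=3/4$. Since $1-\sqrt{1-s^2}\le s^2$, the integrand in Eq.~\eqref{eq:functional} is then bounded by an integrable random variable times $s^{-1/2}$, and Fubini's theorem applies.
\end{proof}

We can now prove the main inequality.

\begin{theorem}\label{thm:main}
Let $\K\in\{\R,\C\}$, let $\bs M\in\K^{n\times n}$ be Hermitian, and let $f$ be continuous and convex on an interval containing its spectrum. Then, for $1\le j\le n-1$,
\begin{equation}\label{eq:main}
\E\tr f(\bs M_{j+1})+\E\tr f(\bs M_{j-1})\ge2\,\E\tr f(\bs M_j).
\end{equation}
\end{theorem}

\begin{proof}
First let $j=n-1$. By invariance we may take $\bs M$ diagonal. If its eigenvalues are distinct and $f$ is a polynomial, then Lemmas~\ref{lem:monotone} and \ref{lem:representation} give $\Delta(f)\ge0$. The Bernstein polynomials of a continuous convex function on $[\lambda_n,\lambda_1]$ are convex there and converge uniformly, so the inequality extends to all such $f$. Repeated eigenvalues follow by continuity, the case of a scalar $\bs M$ being trivial.

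For general $j$, the law of $\bs Z_{j+1}$ is unchanged by right multiplication with an independent Haar matrix of order $j+1$. Thus $\bs M_j$ and $\bs M_{j-1}$ have the laws of random compressions of $\bs M_{j+1}$. Apply the case just proved conditionally on $\bs M_{j+1}$, and take expectations.
\end{proof}

\begin{remark}
Convexity of $f$ is also necessary. A continuous function that is not convex lies strictly above its chord on the interior of some interval $[\lambda_2,\lambda_1]$. For $\bs M=\diag(\lambda_1,\lambda_2)$, the scalar $\bs M_1$ lies in that interior almost surely and has mean $(\lambda_1+\lambda_2)/2$. So Eq.~\eqref{eq:main} fails at $j=1$.
\end{remark}

We return to the RSVD. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\bs\Omega_k$. The \emph{expected gain} from the next column is
\begin{equation}\label{eq:gain}
G_k=\E\bigl[\|\bs B_k\|_{S_p}^p-\|\bs B_{k+1}\|_{S_p}^p\bigm|\mathcal F_k\bigr].
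\end{equation}

\begin{theorem}\label{thm:rsvd}
For every real or complex matrix $\bs A$ and every $0<p<\infty$, the sequence $\E\|\bs B_k\|_{S_p}^p$, $k\ge0$, is convex. Moreover, almost surely,
\begin{equation}\label{eq:supermartingale}
G_k\ge\E[G_{k+1}\mid\mathcal F_k]\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
The function $x^{-p/2}$ is convex on $(0,\infty)$. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:main}, the sequence is convex for $0\le k\le r=\operatorname{rank}\bs A$. It is nonnegative and vanishes for $k\ge r$. Hence it is convex and nonincreasing on all of $k\ge0$.

The space $\range(\bs A\bs\Omega_{k+j})$ is the orthogonal sum of $\range(\bs Q_k)$ and $\range(\bs B_k[\bs\omega_{k+1},\ldots,\bs\omega_{k+j}])$. Given $\mathcal F_k$, the matrix $\bs B_{k+j}$ is therefore the RSVD error of $\bs B_k$ with sketch size $j$. Applying the first assertion to $\bs B_k$ gives Eq.~\eqref{eq:supermartingale}.
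\end{proof}

The case $p=2$ answers the question of Section~\ref{sec:intro}.

\begin{remark}
For a positive semidefinite $\bs C$, the Nystr\"om error $\bs C-\bs C\bs\Omega_k(\bs\Omega_k^*\bs C\bs\Omega_k)^\dagger\bs\Omega_k^*\bs C$ equals $\bs B_k^*\bs B_k$ with $\bs A=\bs C^{1/2}$ \cite{GM}. So its expected trace and its expected squared Frobenius norm are convex in $k$ as well.

By conditioning on the spectrum, Theorem~\ref{thm:main} also applies to the leading principal submatrices of any orthogonally or unitarily invariant random matrix, provided the expectations exist. For instance, let $\bs Y_k\in\R^{N\times k}$ have independent centered Gaussian columns with a common covariance. Then
\[
\E\tr(\bs I+\bs Y_k\bs Y_k^{\mathrm T})^{-1}=N-k+\E\tr(\bs I+\bs Y_k^{\mathrm T}\bs Y_k)^{-1}
\]
is convex in $k$. This is the Bayes estimation risk of linear regression from $k$ samples with a standard Gaussian prior and noise.
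\end{remark}

\section{Adaptive selection of the subspace size}\label{sec:adaptive}

Let $\bs A$ be real symmetric and let $p=2$. The remainder $\bs A(\bs I-\bs Q_k\bs Q_k^{\mathrm T})$ of \cite{HLZ} is then $\bs B=\bs B_k^{\mathrm T}$. Its diagonal is estimated from $m$ fresh standard Gaussian vectors $\bs g_l$ by
\[
\widehat{\bs d}=\Bigl[\sum_{l=1}^m\bs g_l\odot\bs B\bs g_l\Bigr]\oslash\Bigl[\sum_{l=1}^m\bs g_l\odot\bs g_l\Bigr],
\]
where $\odot$ and $\oslash$ act entrywise. Given the $i$-th coordinates of the $\bs g_l$, the $i$-th error is a centered Gaussian variable with variance $\sum_{j\ne i}[\bs B]_{i,j}^2/\sum_l(\bs g_l)_i^2$. Writing $\bs B_{\mathrm{off}}$ for the off-diagonal part, we obtain for $m\ge3$
\[
\E\bigl[\|\widehat{\bs d}-\diag(\bs B)\|_2^2\bigm|\mathcal F_k\bigr]=\frac{\|\bs B_{\mathrm{off}}\|_F^2}{m-2}\le\frac{\|\bs B_k\|_F^2}{m-2}.
\]
Hence a root mean square error of at most $\varepsilon$ is reached with at most $C_k+3$ matrix-vector multiplications, where
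\begin{equation}\label{eq:cost}
C_k=2k+\kappa\|\bs B_k\|_F^2,\qquad \kappa=\varepsilon^{-2}.
\end{equation}
A linear cost model of this form is also used in \cite{PCK}. One more column costs $2$ multiplications and is expected to save $\kappa G_k$. The \emph{one-step look-ahead rule} stops at
\[
\tau_*=\min\{k\ge0:\kappa G_k\le2\}.
\]
The next theorem compares this rule with the best fixed size for the given matrix. It also allows the threshold test to be inexact.

\begin{theorem}\label{thm:stop}
For every $\bs A$ and every $\kappa>0$, each local minimum of $k\mapsto\E C_k$ is global, and
\[
\E C_{\tau_*}\le\min_{k\ge0}\E C_k .
\]
More generally, let $0\le\eta<1$. Let $\tau$ be a stopping time such that $\kappa G_j\ge2(1-\eta)$ for all $j<\tau$ and $\kappa G_\tau\le2(1+\eta)$. Then
\[
\E C_\tau\le\frac{1+\eta}{1-\eta}\,\min_{k\ge0}\E C_k .
\]
\end{theorem}

\begin{proof}
The sequence $\E C_k$ is convex by Theorem~\ref{thm:rsvd}, which proves the first claim. Since $G_r=0$ for $r=\operatorname{rank}\bs A$, we have $\tau\le r$. Fix $k$. From $\E[C_{j+1}-C_j\mid\mathcal F_j]=2-\kappa G_j$ we get
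\[
\E C_\tau-\E C_k=\sum_{j\ge k}\E\bigl[(2-\kappa G_j)\mathbf 1_{\{\tau>j\}}\bigr]+\sum_{j<k}\E\bigl[(\kappa G_j-2)\mathbf 1_{\{\tau\le j\}}\bigr].
\]
The first sum is at most $2\eta\,\E\tau\le\eta\,\E C_\tau$. Applying Eq.~\eqref{eq:supermartingale} on each event $\{\tau=i\}$ with $i\le j$ gives
\[
\E[G_j\mathbf 1_{\{\tau\le j\}}]\le\E[G_\tau\mathbf 1_{\{\tau\le j\}}].
\]
So the second sum is at most $2\eta k\le\eta\,\E C_k$. Thus $(1-\eta)\E C_\tau\le(1+\eta)\E C_k$. The rule $\tau_*$ satisfies the hypotheses with $\eta=0$.
\end{proof}

An algorithm does not observe $G_k$ itself. It observes the unbiased sample $\|\bs A\bs q_{k+1}\|_2^2$, where $\bs q_{k+1}$ is the new basis vector. Theorem~\ref{thm:stop} shows that, for the cost \eqref{eq:cost}, looking only one step ahead loses nothing against the best fixed size. It does not bound the additional loss caused by this sampling noise.

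\section{Exact examples}\label{sec:examples}

In this section, we show by closed-form calculations that three natural extensions of the results are false.

\subsection{The off-diagonal norm}

The cost in \cite{HLZ} depends on $\|\bs B_{\mathrm{off}}\|_F$ instead of its upper bound $\|\bs B\|_F$. Let $n\ge4$ and $\bs A=\bs I-\mathbf 1\mathbf 1^{\mathrm T}/n\in\R^{n\times n}$. For $0\le k\le n-1$, the matrix $\bs B_k$ is the orthogonal projector onto a uniformly random subspace of $\mathbf 1^\perp$ of dimension $d=n-1-k$. Each diagonal entry is $(n-1)/n$ times a $\mathrm{Beta}(d/2,k/2)$ variable. Therefore
\[
\E\|(\bs B_k)_{\mathrm{off}}\|_F^2=d-\frac{(n-1)\,d(d+2)}{n(n+1)} .
\]
This is strictly \emph{concave} in $k$. Its increment from $k$ to $k+1$ is
\[
\frac{(n-1)(2n-2k-1)}{n(n+1)}-1,
\]
which is positive for $k\le n/2-2$. Thus the expected cost $2k+\kappa\,\E\|(\bs B_k)_{\mathrm{off}}\|_F^2$ starts at $\kappa(n-1)/n$ and rises for about $n/2$ steps, yet it equals $2(n-1)$ at $k=n-1$. The local minimum at $k=0$ exceeds the global minimum by a factor of at least $\kappa/(2n)$, which is unbounded as $\varepsilon\to0$. Padding $\bs A$ with zeros changes none of these quantities, so the example persists in dimensions much larger than $\kappa$.

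\subsection{The spectral norm}

If $\bs A$ is an orthogonal projector of rank $r\ge2$, then $\|\bs B_k\|_2=1$ for $k<r$ and $\|\bs B_r\|_2=0$. So no positive power of the spectral error is convex in $k$. Also $\|\bs B_k\|_F=\sqrt{r-k}$ for $k\le r$, so the square in $\E\|\bs B_k\|_F^2$ cannot be dropped.

\subsection{Quaternionic compressions}

Let $\bs M=\diag(1,0,-1)$ and $f(x)=|x|$. The weights of a uniformly random unit vector have the $\mathrm{Dirichlet}(\theta,\theta,\theta)$ law, with $\theta=1$ over the complex numbers and $\theta=2$ over the quaternions. Thus
\[
\varphi_3=2,\qquad \varphi_1=\E|w_1-w_3|=\tfrac23\,\E|2\,\mathrm{Beta}(\theta,\theta)-1| .
\]
A diagonal unitary matrix commutes with $\bs M$ and can be chosen to make a given vector real. So Eq.~\eqref{eq:q} gives the eigenvalues of $\bs M_2$ in both cases. Write them as $x$ and $-y$, with $x,y\in[0,1]$. Evaluating $q_{\w}$ at $1,0,-1$ gives
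\[
2w_1=(1-x)(1+y),\qquad w_2=xy,\qquad 2w_3=(1+x)(1-y).
\]
Hence $(x,y)$ has density proportional to $(x+y)\,[x(1-x^2)\,y(1-y^2)]^{\theta-1}$, a case of the Dixon--Anderson law \cite{Anderson}. With $m_d=\int_0^1x^d[x(1-x^2)]^{\theta-1}\mathrm dx$, we get
\[
\varphi_2=\E(x+y)=\frac{m_2}{m_1}+\frac{m_1}{m_0}.
\]

\begin{table}[htbp]
\centering
\caption{Expected nuclear norms of random compressions of $\diag(1,0,-1)$}
\label{tab:fields}
\begin{tabular}{@{}lcccc@{}}
\toprule
scalars & $\varphi_1$ & $\varphi_2$ & $\varphi_3$ & $\varphi_3-2\varphi_2+\varphi_1$\\
\midrule
complex & $1/3$ & $7/6$ & $2$ & $0$\\
quaternion & $1/4$ & $139/120$ & $2$ & $-1/15$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:fields} lists the values. Over the complex numbers, equality holds in Eq.~\eqref{eq:main} for a function that is not affine. Over the quaternions, the inequality is false. Since invariance and interlacing hold there too, they alone cannot imply Theorem~\ref{thm:main}.

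\section{Conclusions}\label{sec:conclusions}

We have shown that the expected trace of a convex function of a real or complex random compression is convex in the dimension. As a result, the Gaussian RSVD and Nystr\"om approximations have diminishing expected returns for every matrix and every Schatten power. For the linear Frobenius cost, local minima of the expected cost are global, and the one-step look-ahead rule is at least as good as any fixed subspace size. The off-diagonal norm predicts the variance of the diagonal estimator more accurately, but its local minima carry no such guarantee.

The proof uses the Gaussian law through rotation invariance and through the gamma law of the weights. It does not cover Rademacher test vectors, power iterations, or the two-sided remainder of \cite{PCK}. Table~\ref{tab:fields} also suggests that, for Dirichlet weights with a general parameter $\theta$, the inequality holds exactly when $\theta\le1$. Lemma~\ref{lem:monotone} and its proof remain valid for every gamma shape $\theta>0$, but we have established Lemma~\ref{lem:representation} only for $\theta=1/2$ and $\theta=1$.

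\begin{thebibliography}{99}

\bibitem{Anderson} G.~W. Anderson, \emph{A short proof of Selberg's generalized beta formula}, Forum Math., 3 (1991), pp.~415--417.

\bibitem{AHP} K.~Audenaert, F.~Hiai, and D.~Petz, \emph{Strongly subadditive functions}, Acta Math. Hungar., 128 (2010), pp.~386--394.

\bibitem{BN} R.~A. Baston and Y.~Nakatsukasa, \emph{Stochastic diagonal estimation: probabilistic bounds and an improved algorithm}, arXiv:2201.10684, 2022.

\bibitem{BKS} C.~Bekas, E.~Kokiopoulou, and Y.~Saad, \emph{An estimator for the diagonal of a matrix}, Appl. Numer. Math., 57 (2007), pp.~1214--1229.

\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney, \emph{Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method}, NeurIPS, 2020; arXiv:2002.09073.

\bibitem{DLLM} M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney, \emph{Precise expressions for random projections: low-rank approximation and randomized Newton}, NeurIPS, 2020.

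\bibitem{ETW} E.~N. Epperly, J.~A. Tropp, and R.~J. Webber, \emph{XTrace: making the most of every sample in stochastic trace estimation}, SIAM J. Matrix Anal. Appl., 45 (2024), pp.~1--23.

\bibitem{EW} E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.

\bibitem{FG} S.~Friedland and S.~Gaubert, \emph{Submodular spectral functions of principal submatrices of a hermitian matrix, extensions and applications}, Linear Algebra Appl., 438 (2013), pp.~3872--3884.

\bibitem{GM} A.~Gittens and M.~W. Mahoney, \emph{Revisiting the Nystr\"om method for improved large-scale machine learning}, J. Mach. Learn. Res., 17 (2016), pp.~1--65.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

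\bibitem{HLZ} Z.~Han, W.~Li, and S.~Zhu, \emph{Stochastic diagonal estimation with adaptive parameter selection}, arXiv:2410.11613, 2024.

\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{Hutch} R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff, \emph{Hutch++: optimal stochastic trace estimation}, Symposium on Simplicity in Algorithms, SIAM, 2021, pp.~142--155.

\bibitem{PCK} D.~Persson, A.~Cortinovis, and D.~Kressner, \emph{Improved variants of the Hutch++ algorithm for trace estimation}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1162--1185.

\end{thebibliography}
\end{document}
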